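# Locating Random Sign Flips in One-bit Compressive Sensing: An Order-Optimal Threshold and the Double-Sparsity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-sparsity constrained model of Zhou, Luo, Xiu and Li estimates both a sparse signal and the set of flipped measurements, but its recovery theory covers only the signal. We determine how well $k$ flips at uniformly random positions can be located among $m$ Gaussian measurements. For $s$-sparse signals in $\mathbb R^n$ and noise level $\varrho$, let $D=s\log(en/s)+m\varrho$. Assume that $s$ is large and that $k$, $s\log n$ and $D\sqrt{\log D}$ are small fractions of $m$. Then no method locates the flips exactly when $k\gg m/(D\sqrt{\log D})$, and a linear-time decoder does so when $k\ll m/(D\sqrt{\log D})$. For signals with $s$ nonzero entries, none of them small, the same holds with $D=s+m\varrho$. For these signals, global minimizers of the double-sparsity model attain the threshold, given the exact $k$, a tuned penalty parameter and $m\gtrsim\sqrt s\,(D+s\log n)$. Counting inconsistent signs does not attain it: without noise, counting breaks down at $k\asymp m/s^{3/2}$.

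## I. Introduction

One-bit compressive sensing [1] seeks a sparse unit vector $x^*\in\mathbb R^n$ from the signs of $m$ linear measurements. Noise may enter before quantization, and some signs may be flipped afterwards. The observations are then

$$c_i=\begin{cases}\ \ \,\operatorname{sgn}(\langle\phi_i,x^*\rangle+\varepsilon_i),& i\notin F,\\ -\operatorname{sgn}(\langle\phi_i,x^*\rangle+\varepsilon_i),& i\in F,\end{cases}\tag{1}$$

where $F$ is an unknown set of $k$ indices. Let $A$ have rows $a_i=c_i\phi_i$. Zhou, Luo, Xiu and Li [2] proposed the model

$$\min_{x,y}\ \|Ax+y-\epsilon\mathbf 1\|^2+\eta\|x\|^2\quad\text{s.t.}\quad\|x\|_0\le s,\ \ \|y_+\|_0\le k,\tag{2}$$

with $\epsilon,\eta>0$, together with an algorithm called GPSP. The positive entries of $y$ mark the measurements that the model treats as flipped.

The recovery analysis in [2] passes through one property of a solution: it contradicts at most $k$ observed signs. Without noise, this bounds the number of wrongly restored signs by $2k$. We ask how far this number can be reduced, and when it can be made zero.

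### A. Related work

**a) Recovering the signal.** Euclidean error bounds under sign flips were obtained through binary stable embeddings [3], convex programming [4] and binary iterative hard thresholding [5]. Recent lower bounds for approximately sparse signals, including adversarial flips, appear in [6]. These results do not identify $F$. A Euclidean error of order $s/m$ typically leaves on the order of $s$ wrong signs.

**b) Detecting the flips.** For unquantized measurements, a constant fraction of gross errors can be corrected exactly [7]. For one-bit measurements, flips are modelled explicitly in adaptive outlier pursuit (AOP) [8], in a Bayesian method [9], in the one-sided $\ell_0$ model [10] and in (2). We know of no earlier result that determines how many flips can be located exactly.

**c) Halfspaces and random tessellations.** The rate $d/m$ for learning a halfspace in dimension $d$ is classical [11], [12]. Barbier et al. [13] compute Bayes-optimal errors when the sampling ratio and the noise channel are fixed. Such normalized limits do not detect a bounded number of wrong signs. Kabluchko [14] showed that the zero cell of an isotropic Poisson hyperplane tessellation has on the order of $d^{3/2}$ facets on average. The same exponent appears in Theorem 4.1.

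### B. Our contributions

All results concern Gaussian measurements and uniformly random flips, under the size conditions (4) below.

i. **A lower bound for every decoder.** Exact identification fails beyond $k\asymp m/(D\sqrt{\log D})$, even if $k$ is known. Beyond that point, the number of errors is at least of order $(kD/m)\sqrt{\log\min\{D,m/k\}}$ (Theorem 3.1). A linear-time decoder matches both bounds (Theorem 3.2).

ii. **A lower bound for sign counting.** Without noise and for $m\ge D^{3/2}$, minimizing the number of inconsistent signs misses at least on the order of $D(k/m)^{2/3}$ flips, once this quantity is large (Theorem 4.1). So neither the AOP objective nor the property used in [2] can certify the flips up to the threshold.

iii. **Optimality of the double-sparsity model.** For signals without small entries, with the exact $k$, with $\eta\asymp D^3/m^2$ and under condition (7), global minimizers of (2) reach the threshold (Theorem 4.2). In this regime no method tolerates more flips, up to a constant factor.

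### C. Organization

Section II fixes the setting. Section III gives the limits that apply to all decoders, and Section IV compares the optimization models with them. Section V concludes. Proofs are in the appendices.

## II. Preliminaries

Logarithms are natural, and $\triangle$ denotes symmetric difference. The letters $C$ and $\kappa$ denote positive universal constants that may change from line to line. Numbered constants are fixed.

### A. The observation model

The vectors $\phi_i\sim\mathcal N(0,I_n)$, the noises $\varepsilon_i\sim\mathcal N(0,\varrho^2)$ with $\varrho\ge0$, and the uniformly random $k$-subset $F\subseteq[m]$ are independent. Rows outside $F$ are called *clean*. A *decoder* is a possibly randomized map from $(\phi_i,c_i)_{i\le m}$ to a set $\widehat F\subseteq[m]$. It may depend on $s$, $k$ and $\varrho$. The rows contradicted by a vector $x$ form the set

$$F(x):=\{i:\langle a_i,x\rangle<0\}.$$

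We consider two signal classes, each with its own value of $D$.

- $\mathcal S$ consists of all $s$-sparse unit vectors, and $D:=s\log(en/s)+m\varrho$.
- $\mathcal S_\flat$ consists of the unit vectors with exactly $s$ nonzero entries, each of magnitude at least $1/(2\sqrt s)$, and $D:=s+m\varrho$.

Define

$$\nu:=\min\{D,m/k\},\qquad\Lambda(\mu):=\frac{kD}{m}\sqrt{\log\mu}.\tag{3}$$

Throughout we assume

$$n\ge s\ge C_0,\qquad 1\le k\le m/C_0,\qquad m\ge C_0\max\{D\sqrt{\log D},\ s\log n\},\tag{4}$$

where the universal constant $C_0$ is chosen after all other constants.

### B. Absorbing the noise

Append to $\phi_i$ the standard normal coordinate $\varepsilon_i/\varrho$, or an independent one if $\varrho=0$, and call the result $\bar\phi_i$. Put $\bar x:=(x^*,\varrho)/\sqrt{1+\varrho^2}$, and pad vectors of $\mathbb R^n$ with a zero. Then

$$b_i:=\operatorname{sgn}\langle\bar\phi_i,\bar x\rangle\,\bar\phi_i=t_i\bar x+\xi_i,\tag{5}$$

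where $t_i$ is half-normal and $\xi_i$ is an independent standard Gaussian vector in $\bar x^\perp$. We have $\mathbb P(t_i\le\gamma)\le\gamma$, and $\mathbb P(t_i\le\gamma)\ge0.68\gamma$ for $\gamma\le1$.

For $x\in\mathbb R^n$, the product $\langle a_i,x\rangle$ equals $\langle b_i,x\rangle$ on clean rows and $-\langle b_i,x\rangle$ on flipped rows. We say that $x$ *crosses* row $i$ if $\langle b_i,x\rangle<0$.

### C. Standard tools

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use two facts [15], [16].

**(T1) Sudakov minoration and concentration.** Let $\xi$ be standard Gaussian. Let $h_1,\dots,h_L$ have norms at most $\delta'$ and mutual distances at least $\delta$. Then $X=\max_l\langle\xi,h_l\rangle$ satisfies $\mathbb EX\ge\kappa\delta\sqrt{\log L}$ and $\mathbb P(X\le\mathbb EX-z)\le e^{-z^2/(2\delta'^2)}$.

**(T2) The Vapnik–Chervonenkis inequality.** Take $N$ i.i.d. points in $\mathbb R^d$. With probability at least $1-e^{-2N\delta^2}$, every intersection of at most three halfspaces has empirical frequency within $C\sqrt{d/N}+\delta$ of its probability.

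## III. Limits of Flip Identification

The proofs for this section are in Appendix A.

### A. The lower bound

For $0<\sigma\le1/10$, a *$\sigma$-cluster* in a Euclidean space is a finite set

$$\mathcal P=\{\sqrt{1-\sigma^2}\,x_0+\sigma v:\ v\in V\},\qquad\log|V|\ge8m\sigma.\tag{6}$$

Here $x_0$ is a unit vector, and $V$ consists of unit vectors orthogonal to $x_0$ at mutual distances at least $1/2$. In the next two lemmas, the rows $b_i$ are formed as in (5) from standard Gaussian vectors of that space.

The first lemma says that many members of a cluster are consistent with the true signs.

**Lemma 3.1.** *Let $\bar x$ be uniform on a $\sigma$-cluster $\mathcal P$. For a fixed $I\subseteq[m]$, let $\mathcal P_I$ be the set of $x\in\mathcal P$ that cross no row in $I$. Then $\mathbb P(|\mathcal P_I|<e^{4m\sigma})\le e^{-m\sigma}$.*

The second says that a new row splits any large subset of the cluster, even if $t_i$ is much larger than $\sigma$.

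**Lemma 3.2.** *There are $\kappa_1,\kappa_2\in(0,1)$ with the following property. Fix $\bar x\in\mathcal P$, an integer $L\ge2$ and a set $W\subseteq\mathcal P$ with $|W|\ge L$. Conditionally on any value*
$$t_i\le T_L:=\kappa_1\sigma\sqrt{\log L},$$
*at least $|W|/(4L)$ members of $W$ cross row $i$, with probability at least $1-2L^{-\kappa_2}$.*

Hence a flipped row and a clean row near the true hyperplane can exchange roles at a limited cost in posterior probability. Counting these exchanges gives the main result.

**Theorem 3.1.** *Assume (4). For each of the two classes there is a distribution of $x^*$ on the class under which every decoder satisfies the following.*

*i)* $\ \mathbb P(\widehat F=F)\le e^{-\kappa\Lambda(D)}+CD^{-\kappa}$ *and* $\ \mathbb P(\widehat F\ne F)\ge\kappa\min\{1,\Lambda(D)\}$.

*ii)* $\ \mathbb P\big(|\widehat F\triangle F|\le\kappa\Lambda(\nu)\big)\le e^{-\kappa\Lambda(\nu)}+C\nu^{-\kappa}$.

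**Remark 3.1.** Let $\varrho=0$. A signal estimate $\hat x$ defines the decoder $\widehat F=\{i:\operatorname{sgn}\langle\phi_i,\hat x\rangle\ne c_i\}$, and $|\widehat F\triangle F|/m$ is then the Hamming error reported in [2]. So for large $\Lambda(\nu)$, no method can reduce the bound of $2k$ wrong signs below order $k\,(D/m)\sqrt{\log\nu}$.

### B. A matching decoder

The decoder combines two standard ideas, margin-based localization [12], [17] and sample splitting. Let $\mathcal T(v)$ keep the $s$ entries of $v$ of largest magnitude and normalize the result.

**Algorithm 1.** Choose $\mu\in\{\nu,D\}$. For a large constant $C_1$, choose the integer $l_0\ge0$ with $\gamma:=2^{-l_0}/50\in[C_1D/m,\,2C_1D/m)$. Split the rows into two halves. In each half, fix disjoint batches $J'$ and $J_0$ of size $\lfloor m/8\rfloor$, and $J_l$ of size $\lfloor(2/3)^lm/10\rfloor$ for $1\le l\le l_0$. For each half, proceed as follows.

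1. For the class $\mathcal S_\flat$ only, retain the $s$ columns on which $\sum_{i\in J'}a_i$ is largest in magnitude.
2. Set $u=\mathcal T(\sum_{i\in J_0}a_i)$.
3. For $l=l_0,\dots,1$, with $\gamma_l=2^l\gamma$, replace $u$ by $\mathcal T(v)$, where
$$v=u+\frac{\sqrt{\pi/2}}{|J_l|}\sum_{i\in J_l:\ |\langle a_i,u\rangle|\le3\gamma_l}\big(a_i-\langle a_i,u\rangle u\big).$$
4. Put a row $i$ of the *other* half into $\widehat F$ if $\langle a_i,u\rangle<-4\gamma\sqrt{\log\mu}$.

The algorithm takes $O(mn)$ arithmetic operations. With $\mu=D$ it does not use $k$.

**Theorem 3.2.** *Assume (4). For every $x^*$ in the class and every $z\ge1$, Algorithm 1 satisfies*
$$\mathbb P(|\widehat F\triangle F|\ge z)\le C\Lambda(\mu)/z+C/D.$$

Taking $z=1$ and $\mu=D$, and comparing with Theorem 3.1 i), gives the threshold.

**Corollary 3.1.** *Along any sequence of parameters satisfying (4) with $D\to\infty$, the minimax probability of exact identification tends to one if and only if $kD\sqrt{\log D}/m\to0$. It tends to zero if $kD\sqrt{\log D}/m\to\infty$.*

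## IV. Performance of the Optimization Models

The proofs for this section are in Appendix B. The positive results concern $\mathcal S_\flat$ and require

$$m\ge C_0\sqrt s\,(D+s\log n).\tag{7}$$

We begin with methods that only count inconsistent signs.

**Theorem 4.1.** *Assume (4) and $\varrho=0$. Let $M:=D(k/m)^{2/3}$.*

*i) Suppose $m\ge D^{3/2}$ and $M\ge C$, and draw $x^*$ as in Theorem 3.1. With probability at least $1-2e^{-\kappa M}$, some $s$-sparse unit vector $x$ satisfies*
$$F(x)\subseteq F,\qquad|F(x)|\le k-\kappa M.$$
*For the class $\mathcal S_\flat$, this holds for every fixed $x^*$.*

*ii) Suppose $x^*\in\mathcal S_\flat$ and (7) holds. With probability at least $1-Cks^{3/2}/m-Ce^{-s}$, every $s$-sparse unit vector with $|F(x)|\le k$ has $F(x)=F$.*

In case i), every minimizer of $|F(x)|$ over $s$-sparse unit vectors misses at least $\kappa M$ flips. Every such vector with $|F(x)|\le k$ attains zero loss in the AOP model, so that model also has global minimizers that miss as many. The margin and penalty terms in (2) resolve this ambiguity.

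**Theorem 4.2.** *There is a universal constant $K$ with the following property. Assume (4), (7) and $x^*\in\mathcal S_\flat$. In (2), use the true $s$ and $k$, any $\epsilon>0$, and*
$$\eta=(KD)^3/m^2.$$
*With probability at least $1-C\Lambda(D)-C/D$, every global minimizer $(\hat x,\hat y)$ satisfies $\{i:\hat y_i>0\}=F$.*

Table I summarizes the noiseless case.

**Table I.** Order of the largest $k$ that allows exact identification, for $\mathcal S_\flat$ and $\varrho=0$, under (4) and (7).

| Method | Largest $k$ | Source |
|---|---|---|
| Best possible decoder | $m/(s\sqrt{\log s})$ | Corollary 3.1 |
| Global minimizer of (2) | $m/(s\sqrt{\log s})$ | Theorems 3.1 and 4.2 |
| Fewest inconsistent signs | $m/s^{3/2}$ | Theorem 4.1 |

**Remark 4.1.** Two points delimit Theorem 4.2.

- It concerns global minimizers. We do not claim that GPSP finds one.
- Its choice of $\eta$ differs from the range in [2, Sec. IV]. That range is proportional to the smallest eigenvalue of an $(m-k)\times(m-k)$ matrix of rank at most $s$, so it reduces to $\eta=0$ when $m-k>s$.

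## V. Conclusion

For Gaussian measurements and random flips satisfying (4), the number of flips that can be located exactly has order $m/(D\sqrt{\log D})$. Under the conditions of Theorem 4.2, the double-sparsity model reaches this limit. Without noise, sign counting falls short of it by a factor of order $\sqrt{s/\log s}$.

We have not optimized the constants. It remains open to find the leading constant of the threshold, to treat (2) for signals with small entries, and to decide whether GPSP itself reaches the threshold.

## Appendix A. Proofs of the Results in Section III

### A. Proof of Lemma 3.1

Given the vectors $\bar\phi_i$, define a probability distribution on $\{\pm1\}^I$ by
$$Q(z)=\prod_{i\in I}\big(1+e^{-z_i\langle\bar\phi_i,x_0\rangle/\sigma}\big)^{-1}.$$
Let $z$ be the sign pattern of $\bar x$ on $I$. Almost surely, exactly $|\mathcal P_I|$ members of $\mathcal P$ have this pattern. Summing over patterns gives $\mathbb E[Q(z)/|\mathcal P_I|]\le1/|\mathcal P|$.

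By (5), $\langle b_i,x_0\rangle=t_i\sqrt{1-\sigma^2}+\sigma g_i$, where $g_i$ is standard normal and independent of $t_i$. Hence
$$\mathbb Ee^{-\langle b_i,x_0\rangle/\sigma}\le e^{1/2}\sqrt{2/\pi}\,\frac{\sigma}{\sqrt{1-\sigma^2}}\le2\sigma,$$
and so $\mathbb E[1/Q(z)]\le e^{2m\sigma}$. The Cauchy–Schwarz inequality and (6) give $\mathbb E|\mathcal P_I|^{-1/2}\le e^{-3m\sigma}$. Markov's inequality finishes the proof. ∎

### B. Proof of Lemma 3.2

For $x\in\mathcal P$, put $h_x=x/\langle x,\bar x\rangle-\bar x$. Then $x$ crosses row $i$ exactly when $-\langle\xi_i,h_x\rangle>t_i$. Since $\|x-\bar x\|\le2\sigma$, we have $\|h_x\|\le3\sigma$. Projection onto the unit ball is nonexpansive, so $\|h_x-h_{x'}\|\ge\|x-x'\|\ge\sigma/2$ for $x\ne x'$.

Form $\lfloor|W|/L\rfloor\ge|W|/(2L)$ disjoint groups of $L$ members of $W$. By (T1), for small $\kappa_1$, the maximum of $-\langle\xi_i,h_x\rangle$ over a group has mean at least $2T_L$. It therefore exceeds $T_L$ except with probability $L^{-\kappa_2}$, where $\kappa_2=\kappa_1^2/18$. By Markov's inequality, at least half of the groups contain a crossing member, except with probability $2L^{-\kappa_2}$. ∎

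### C. Proof of Theorem 3.1

**a) Reduction to a cluster.** Let $D_0=D-m\varrho$. We need a unit vector $x_1$ and a $1/2$-separated set $V$ of unit vectors orthogonal to it, with $\log|V|\ge\kappa_0D_0$ for some $\kappa_0\le1$. We also need $\sqrt{1-\sigma^2}x_1+\sigma v$ to lie in the class for all $v\in V$ and $\sigma\le1/10$.

- For $\mathcal S_\flat$, and for $\mathcal S$ with $n<8s$, let $x_1$ be constant on $[s]$ and zero elsewhere. Let $V$ consist of the normalized, zero-padded vectors $(\omega,-\omega)$, where $\omega$ ranges over a Gilbert–Varshamov code in $\{\pm1\}^{\lfloor s/2\rfloor}$ of relative distance $1/4$.
- For $\mathcal S$ with $n\ge8s$, let $x_1$ be the first coordinate vector. Let $V$ consist of the normalized indicators of $(s-1)$-subsets of the other coordinates, any two sharing fewer than half their elements. There are at least $(n/4s)^{(s-1)/2}$ such subsets [18, Lemma 10.12].

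If $m\varrho\le D_0$, put $\sigma_0=\kappa_0D_0/(8m)$ and draw $x^*=\sqrt{1-\sigma_0^2}\,x_1+\sigma_0v$ with $v$ uniform on $V$. Then $\bar x$ is uniform on a $\sigma$-cluster with $\sigma=\sigma_0/\sqrt{1+\varrho^2}$.

If $m\varrho>D_0$, fix any $x^*$ in the class and realize the noise as $\varepsilon_i=\varrho\langle\psi_i,v\rangle$. Here the $\psi_i$ are standard Gaussian in an auxiliary space, and $v$ is uniform on a $1/2$-separated set of at least $e^{8m\varrho}$ unit vectors of that space. This does not change the law of the observations. With $\bar\phi_i=(\phi_i,\psi_i)$, the vector $\bar x=(x^*,\varrho v)/\sqrt{1+\varrho^2}$ is uniform on a $\sigma$-cluster with $\sigma=\varrho/\sqrt{1+\varrho^2}$.

In both cases $\kappa D\le m\sigma\le D$. We reveal the extended rows $\bar\phi_i$ to the decoder, and we count its random seed as part of the data.

**b) Parameters.** For part i) let $\mu=D$, and for part ii) let $\mu=\nu$. Put
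$$L=\lfloor\mu^{1/4}\rfloor,\qquad p=(4L)^{-2},\qquad B=\{i:t_i\le T_L\},\qquad q=\mathbb P(t_i\le T_L),$$
$$\lambda=kq,\qquad\lambda'=(m-k)q,\qquad\bar\lambda=\max\{1,\lambda\}.$$
By (4), $T_L\le1$. Hence $\lambda\asymp\Lambda(\mu)$ and $\lambda'\ge\max\{\lambda,\kappa D\}$. Let $\ell=0$ for part i) and $\ell=\lambda/4$ for part ii). Write $\mathrm{err}=|\widehat F\triangle F|$.

**c) Most pairs in $B$ are ambiguous.** For a $k$-set $G$, let $\Pi(G)$ be the posterior probability that $F=G$. It is proportional to the number of $x\in\mathcal P$ whose signs differ from $c$ exactly on $G$. For $i\in G$ and $j\notin G$, write $G^{ij}=(G\setminus\{i\})\cup\{j\}$. Call a pair $i\in F$, $j\notin F$ *ambiguous* if $\Pi(F^{ij})\ge p\,\Pi(F)$.

Fix $F$ and a pair $i\in F$, $j\notin F$, and let $I=[m]\setminus\{i,j\}$. The signals counted by $\Pi(F)$ belong to $\mathcal P_I$. Those counted by $\Pi(F^{ij})$ are the members of $\mathcal P_I$ that cross both rows $i$ and $j$.

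The event $\{i,j\in B\}$ is independent of $(\bar x,\mathcal P_I)$. By Lemma 3.1, $|\mathcal P_I|\ge4L^2$ except with probability $e^{-\kappa D}$. Apply Lemma 3.2 to $\mathcal P_I$ and row $i$, and then to the crossing members and row $j$. Given $i,j\in B$, the pair is thus ambiguous except with probability
$$4L^{-\kappa_2}+e^{-\kappa D}\le C\mu^{-\kappa}.$$
Hence the number $Z'$ of non-ambiguous pairs with $i,j\in B$ satisfies
$$\mathbb EZ'\le C\mu^{-\kappa}\lambda\lambda'.\tag{8}$$

**d) Few ambiguous pairs are resolved.** Let $Z$ count the ambiguous pairs with $i\in\widehat F$ and $j\notin\widehat F$. By the definition of ambiguity,
$$\mathbb E[Z\,\mathbf 1_{\mathrm{err}\le\ell}\mid\text{data}]\le\frac1p\sum_{G:\,|\widehat F\triangle G|\le\ell}\ \sum_{i\in G\cap\widehat F}\ \sum_{j\notin G\cup\widehat F}\Pi(G^{ij}).$$
For each term, $G'=G^{ij}$ satisfies $i\in\widehat F\setminus G'$, $j\in G'\setminus\widehat F$ and $2\le|\widehat F\triangle G'|\le\ell+2$. Since $(G',i,j)$ determines $G$, each $G'$ occurs at most $(\ell+2)^2/4$ times. Therefore
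$$\mathbb E[Z\,\mathbf 1_{\mathrm{err}\le\ell}]\le\frac{(\ell+2)^2}{4p}\,\mathbb P(\mathrm{err}>0).\tag{9}$$

**e) Conclusion.** The counts $|B\cap F|$ and $|B\setminus F|$ are independent binomial variables with means $\lambda$ and $\lambda'$. Both are at least half their means, except with probability
$$e^{-\lambda/8}+\min\{1,\lambda\}e^{-\lambda'/8}.$$
Suppose they are, and that $\mathrm{err}\le\ell$. Then the integer $|B\cap F\cap\widehat F|$ is at least $\lambda/4>0$, hence at least $\bar\lambda/4$. Also $|B\setminus(F\cup\widehat F)|\ge\lambda'/4$. So $Z+Z'\ge\bar\lambda\lambda'/16$.

For both choices of $(\mu,\ell)$ we have $(\ell+2)^2/(\bar\lambda\lambda')\le C/\mu$ and $1/p\le16\sqrt\mu$. Markov's inequality with (8) and (9) now gives
$$\mathbb P(\mathrm{err}\le\ell)\le e^{-\lambda/8}+C\mu^{-\kappa}\big(\min\{1,\lambda\}+\mathbb P(\mathrm{err}>0)\big).$$
This proves ii) and the first bound in i). For the second bound, the left side equals $1-\mathbb P(\mathrm{err}>0)$ when $\ell=0$. Rearranging, and using $1-e^{-\lambda/8}\ge\min\{1,\lambda\}/9$ and $D\ge C_0$, completes the proof. ∎

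### D. Proof of Theorem 3.2

Let $\|v\|_{(2s)}$ be the largest Euclidean norm of at most $2s$ entries of $v$. Thresholding and normalizing each lose at most a factor of two, so
$$\|\mathcal T(v)-x^*\|\le4\|v-x^*\|_{(2s)}.$$

**a) Initialization.** Given $F$, the average of $\sqrt{\pi/2}\,a_i$ over $J'$ or $J_0$ has mean $\beta x^*$ with $|1-\beta|\le C/C_0$. Its summands are subgaussian.

For $\mathcal S_\flat$, Step 1 finds the support if every coordinate deviates from its mean by less than $1/(8\sqrt s)$. This fails with probability at most $2ne^{-\kappa m/s}\le C/m$.

After Step 1, for either class, $\|\cdot\|_{(2s)}$ is at most twice a maximum of $e^{CD}$ linear forms of unit norm, by the usual net argument. So Step 2 gives $\|u-x^*\|\le1/50$, except with probability $2e^{CD-\kappa m}$.

**b) One refinement.** Suppose $\|u-x^*\|\le\gamma_l$. For $C_1\ge1000$ we have $\|\bar x-x^*\|\le\varrho\le\gamma_l/1000$. The fraction $r$ of flipped rows in $J_l$ is at most $1/50$, except with probability $e^{-\kappa|J_l|}$. Condition on $F$ and $u$, and let $\theta$ be the angle between $u$ and $\bar x$.

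For independent standard normal $g$ and $g'$, direct integration gives
$$\mathbb E\big[\operatorname{sgn}(g\cos\theta+g'\sin\theta)\,g'\,\mathbf 1_{|g|\le3\gamma_l}\big]=\sqrt{2/\pi}\,\beta'\sin\theta,$$
where $\beta'=\mathbb P(|g|\sin\theta\le3\gamma_l)\ge0.997$. Thus $\mathbb Ev$ consists of the first $n$ coordinates of $u+(1-2r)\beta'(\bar x-u\cos\theta)$, and
$$\|\mathbb Ev-x^*\|\le(1-\cos\theta)+0.043\sin\theta+\varrho\le\gamma_l/16.$$

A unit linear form of one summand has the magnitude of a centred normal variable of variance at most one, multiplied by an independent indicator of probability at most $3\gamma_l$. Bernstein's inequality and the net give $\|v-\mathbb Ev\|_{(2s)}\le\gamma_l/16$, except with probability $2e^{CD-\kappa|J_l|\gamma_l}$. The new error is then at most $\gamma_l/2$.

Since $|J_l|\gamma_l\ge(4/3)^lC_1D/20$, the failure probabilities sum to at most $C/D$ for large $C_1$. Outside these events, the final $u$ satisfies $\|u-\bar x\|\le2\gamma$.

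**c) Classification.** Given $F$, a row of the other half is independent of $u$. For such a row, $\langle b_i,u\rangle=t_i\cos\theta+g\sin\theta$ with $\cos\theta\ge1/2$ and $\sin\theta\le2\gamma$. A clean row is selected with probability at most
$$4\gamma\,\mathbb E\big(|g|-2\sqrt{\log\mu}\big)_+\le C\gamma\mu^{-2}.$$
A flipped row is missed with probability at most $C\gamma\sqrt{\log\mu}$. The expected number of errors is therefore at most
$$CD\mu^{-2}+C\Lambda(\mu)\le C/D+C\Lambda(\mu).$$
Markov's inequality finishes the proof. ∎

## Appendix B. Proofs of the Results in Section IV

### A. Two auxiliary lemmas

Fix $x^*\in\mathcal S_\flat$ with support $S$, and condition on $F$. Let $\mathcal E$ be the $s$-dimensional space of vectors supported on $S\cup\{n+1\}$ and orthogonal to $\bar x$.

**Lemma B.1.** *i) Fix $\delta>0$ and a subspace of $\bar x^\perp$ of dimension at most $2s$. Let $C_\delta s/m\le\gamma\le1$. With probability at least $1-2e^{-\kappa_\delta m\gamma}$, the following holds. At least $m\gamma/2$ clean rows have $t_i\le\gamma$, and among the projections of their $\xi_i$ onto the subspace, every intersection of at most three halfspaces has frequency within $\delta$ of its Gaussian measure. Here $C_\delta$ and $\kappa_\delta$ depend only on $\delta$.*

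*ii) Fix $J\subseteq[m]$, $\gamma>0$ and $z\ge s$. With probability at least $1-e^{-z}$, all $v\in\mathcal E$ with $\|v\|\le1$ satisfy*
$$\sum_{i\in J}\big(1+|\langle\xi_i,v\rangle|-t_i/\gamma\big)_+^2\le C(|J|\gamma+z).\tag{10}$$

*Proof.* Part i) follows from the Chernoff bound and from (T2), applied conditionally on the $t_i$.

For ii), fix $v$ with $\|v\|\le2$. A summand $X$ is at most $(1+2|g|)^2$ and vanishes unless $t_i\le\gamma(1+2|g|)$, where $g$ is standard normal and independent of $t_i$. Hence $\mathbb Ee^{X/32}\le1+C\gamma$. The unit ball of $\mathcal E$ lies in the convex hull of at most $5^s$ vectors of norm two, and the sum is convex in $v$. The exponential Markov inequality and a union bound give (10). ∎

**Lemma B.2.** *Assume (4), (7), $k\le m/D$ and $D\le w\le m/(200\sqrt s)$. With probability at least $1-Ce^{-D}$, every nonzero $s$-sparse $x$ with $|F(x)|\le k+w$ is supported on $S$ and has the form*
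$$x=\rho(\bar x+h),\qquad\rho>0,\quad h\in\mathcal E,\quad\|h\|\le C_2w/m.$$

*Proof.* Write $x=\rho\bar x+\rho'v$, where $v\perp\bar x$ is a unit vector and $\rho'\ge0$. Call $x$ *$\gamma$-far* if $\rho'\ge\gamma\rho$. Such an $x$ crosses every row with $t_i\le\gamma$ and $\langle\xi_i,v\rangle<-1$, and the latter event has probability above $0.15$. By Lemma B.1 i), all $\gamma$-far vectors on a fixed support cross at least $m\gamma/20$ clean rows, except with probability $2e^{-\kappa m\gamma}$.

Take $\gamma_0=1/(3\sqrt s)$. By (7), we may take a union bound over all supports. Then every $\gamma_0$-far $s$-sparse vector has $|F(x)|\ge m/(60\sqrt s)>k+w$. A vector that vanishes on a coordinate of $S$ is $\gamma_0$-far. So any $x$ as in the statement is supported on $S$ and equals $\rho(\bar x+h)$ with $\rho>0$ and $\|h\|<\gamma_0$.

Now let $\gamma=2^{-l}\gamma_0$ satisfy $m\gamma\ge C_2w/2$, and suppose $\gamma\le\|h\|<2\gamma$. At least $m\gamma/20$ clean rows are crossed. Each flipped row with $\langle b_i,x\rangle\le0$ contributes at least one to (10) with $J=F$, scale $2\gamma$ and $v=h/(2\gamma)$. Taking $z$ to be a small constant multiple of $m\gamma$ shows that there are at most $m\gamma/40$ such rows. Hence
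$$|F(x)|\ge k+m\gamma/40>k+w$$
for large $C_2$. The failure probabilities $Ce^{-\kappa m\gamma}$ sum over these scales to at most $Ce^{-D}$. ∎

### B. Proof of Theorem 4.1

i) Since $\varrho=0$, the cluster $\mathcal P$ in the proof of Theorem 3.1 consists of $s$-sparse unit vectors. Condition on $F$, and start with $W=\mathcal P_{[m]\setminus F}$. By Lemma 3.1, $|W|\ge e^{4m\sigma}$ except with probability $e^{-\kappa D}\le e^{-\kappa M}$.

Let $L=\lceil\exp((m/k)^{2/3})\rceil$. Then $T_L\ge\kappa M/k$, and $M/k\le1$ because $m\ge D^{3/2}$.

Reveal the flipped rows one at a time. If at least $|W|/(4L)$ members of $W$ cross the current row, record a success and keep only those members. Otherwise leave $W$ unchanged. While $|W|\ge L$, Lemma 3.2 gives each row a conditional success probability of at least $\kappa M/k$.

Since $\log(4L)\le2(m/k)^{2/3}$, the condition $|W|\ge L$ persists until $\lfloor\kappa M\rfloor$ successes have occurred. By the Chernoff bound, after decreasing $\kappa$, there are at least $\kappa M$ successes except with probability $e^{-\kappa M}$. Any member of the final $W$ crosses no clean row and at least $\kappa M$ flipped rows, as required.

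For $\mathcal S_\flat$, this member has the same support as $x^*$. By rotation invariance, the probability that such a unit vector exists on the support of $x^*$ is the same for all $x^*\in\mathcal S_\flat$.

ii) We may assume $k\le m/s$, since otherwise the bound is trivial. Apply Lemma B.2 with $w=s$. A flipped row can then have $\langle b_i,x\rangle\le0$ only if $t_i$ is at most $C_2s/m$ times the norm of the projection of $\xi_i$ onto $\mathcal E$. This has probability at most $C_2s^{3/2}/m$. If it happens for no flipped row, then $F\subseteq F(x)$, and $|F(x)|\le k$ forces equality. ∎

### C. Proof of Theorem 4.2

We may assume $k\le m/D$, since otherwise $\Lambda(D)\ge1$. By scaling $(x,y)$, we may take $\epsilon=1$. Put
$$w=KD,\qquad R=m/w,\qquad u_i=Rt_i,$$
so that $\eta R^2=w$. The constant $K\ge1$ is fixed in part b). Other constants do not depend on $K$, except those in probability bounds. We always use (10) with $J=[m]$ and $z=w$.

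For $\Gamma\subseteq[m]$, define
$$f_\Gamma(x)=\eta\|x\|^2+\sum_{i\notin\Gamma}(1-\langle a_i,x\rangle)_+^2.$$
Let $\widehat\Gamma=\{i:\hat y_i>0\}$. Minimizing (2) over $y$ shows that $f_{\widehat\Gamma}(\hat x)\le f_F(x)$ for every $s$-sparse $x$.

Among vectors supported on $S$, let $x^\circ$ minimize $f_F$. For clean $i$, let $x^{(i)}$ minimize $f_{F\cup\{i\}}$ over the same vectors. This is the leave-one-out device of, for example, [19]. Each of the pairs $(\hat x,\widehat\Gamma)$, $(x^\circ,F)$ and $(x^{(i)},F\cup\{i\})$ satisfies
$$\|x\|_0\le s,\qquad|\Gamma|\le k+1,\qquad f_\Gamma(x)\le f_F(Rx^*).\tag{11}$$

**a) Localization.** We claim that, except with probability $C/D$, every pair satisfying (11) has $x$ supported on $S$ and
$$x=\alpha R\bar x+h,\qquad h\in\mathcal E,\quad\alpha_0\le\alpha\le H,\quad\|h\|\le H,\tag{12}$$
for universal constants $\alpha_0>0$ and $H\ge1$. In this notation, $\langle b_i,x\rangle=\alpha u_i+\langle\xi_i,h\rangle$.

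The component of $Rx^*$ in $\mathcal E$ has norm at most $R\varrho\le1$. So (10) with $\gamma=2/R$ gives $f_F(Rx^*)\le Cw$. Therefore (11) implies $x\ne0$, $\|x\|\le CR$ and $|F(x)|\le k+Cw$. By (7), Lemma B.2 applies with $Cw$ in place of $w$. It gives the support, $0<\alpha\le C$ and $\|h\|\le C\alpha$.

It remains to bound $\alpha$ from below. By (10) with $\gamma=C/R$, at most $Cw$ rows have $\langle b_i,x\rangle\le0$. Every other row of $F\setminus\Gamma$ contributes at least one to $f_\Gamma(x)$. Hence $|F\setminus\Gamma|\le Cw$, and so $|\Gamma\setminus F|\le Cw$.

For a large constant $C_3$, Lemma B.1 i) provides, for every $h$, at least $C_3w/6$ clean rows with $u_i\le C_3$ and $\langle\xi_i,h\rangle\le0$. If $\alpha<1/(2C_3)$, each of them outside $\Gamma$ contributes at least $1/4$. This contradicts $f_\Gamma(x)\le Cw$ for large $C_3$, and (12) follows.

Write $\hat h$, $h^\circ$ and $h^{(i)}$ for the components of $\hat x$, $x^\circ$ and $x^{(i)}$ in (12). Put
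$$\Delta=\hat h-h^\circ,\qquad\zeta=2H\sqrt{\log D},\qquad d_i=\big(|\langle\xi_i,\Delta\rangle|-\alpha_0u_i/4\big)_+.$$

**b) Four estimates.** First, $\|\Delta\|\le2H$. So (10) with $\gamma=8H/(\alpha_0R)$ gives
$$\sum_{i=1}^md_i^2\le Cw\|\Delta\|^2.\tag{13}$$

Second, a clean row $i$ is independent of $h^{(i)}$, and a flipped row is independent of $h^\circ$. For any $h$ independent of row $i$,
$$\mathbb P\big(\|h\|\le H,\ |\langle\xi_i,h\rangle|>\zeta+\alpha_0u_i/4\big)\le2D^{-2}\,\mathbb Ee^{-\alpha_0^2u_i^2/(32H^2)}\le\frac{C}{RD^2}.$$
Summing over the rows shows that, except with probability $C/D$,
$$\begin{aligned}|\langle\xi_i,h^{(i)}\rangle|&\le\zeta+\alpha_0u_i/4&&(i\notin F),\\|\langle\xi_i,h^\circ\rangle|&\le\zeta+\alpha_0u_i/4&&(i\in F).\end{aligned}\tag{14}$$

For clean $i$, let $r_i=(1-\langle b_i,x^\circ\rangle)_+$. Adding $f_F(x^\circ)\le f_F(x^{(i)})$ and $f_{F\cup\{i\}}(x^{(i)})\le f_{F\cup\{i\}}(x^\circ)$ gives
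$$r_i\le(1-\langle b_i,x^{(i)}\rangle)_+\le(1+\zeta-3\alpha_0u_i/4)_+.$$
Consequently,
$$r_i\le2\zeta,\qquad r_iu_i\le C\zeta^2.\tag{15}$$

Third, we bound the curvature from below. Let $p_0=1-e^{-1/(8H^2)}$. If $\|h\|,\|h'\|\le H$, projecting a standard Gaussian $\xi$ onto a plane containing both vectors shows that
$$\mathbb P\big(|\langle\xi,h\rangle|\le\tfrac12,\ |\langle\xi,h'\rangle|\le\tfrac12\big)\ge p_0.$$
For a unit vector $v$, we have $\mathbb P(|\langle\xi,v\rangle|<p_0/2)\le p_0/2$. By symmetry, the set
$$\{\xi:\ \langle\xi,h\rangle\le\tfrac12,\ \langle\xi,h'\rangle\le\tfrac12,\ \langle\xi,v\rangle\ge p_0/2\}$$
has measure at least $p_0/4$.

Fix $K$ large enough for Lemma B.1 i) to apply with $\delta=p_0/8$ and $\gamma=1/(2HR)$. That lemma is uniform over halfspaces, so we may take $h=\hat h$, $h'=h^\circ$ and $v=\pm\Delta/\|\Delta\|$. We give $v$ the sign of $\langle\hat x-x^\circ,\bar x\rangle$, and let $v$ be arbitrary if $\Delta=0$. Except with probability $C/D$, at least $\kappa_3w$ clean rows then satisfy
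$$\langle b_i,\hat x\rangle\le1,\qquad\langle b_i,x^\circ\rangle\le1,\qquad|\langle b_i,\hat x-x^\circ\rangle|\ge p_0\|\Delta\|/2.\tag{16}$$

Fourth, let $U=C_4\zeta$ for a large constant $C_4$. Except with probability $kU/R\le C\Lambda(D)$,
$$u_i\ge U\qquad\text{for all }i\in F.\tag{17}$$

**c) No exchange is profitable.** Work on the events above. Put
$$I_1=F\setminus\widehat\Gamma,\qquad I_2=\widehat\Gamma\setminus F,\qquad j=|I_1|.$$
Since $|\widehat\Gamma|\le k=|F|$, we have $|I_2|\le j$. It suffices to show that $j=0$.

For $i\in I_1$, let $\hat r_i=(1+\langle b_i,\hat x\rangle)_+$ be its residual in $f_{\widehat\Gamma}(\hat x)$. By (12), (14) and (17),
$$\hat r_i+d_i\ge\alpha_0u_i/2-\zeta\ge\alpha_0U/4.$$
Squaring, summing and using (13) gives
$$jU^2\le C\Big(\sum_{i\in I_1}\hat r_i^2+w\|\Delta\|^2\Big).\tag{18}$$
The right side is at most $Cw$. So $j\le\kappa_3w/2$ for large $C_4$, and at least $\kappa_3w/2$ rows satisfying (16) lie outside $I_2$.

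For clean $i$, define
$$\beta_i=(1-\langle b_i,\hat x\rangle)_+^2-r_i^2+2r_i\langle b_i,\hat x-x^\circ\rangle.$$
Convexity gives $\beta_i\ge0$, and $\beta_i=\langle b_i,\hat x-x^\circ\rangle^2$ on the rows satisfying (16). Both $\hat x$ and $x^\circ$ are supported on $S$, so the first-order condition at $x^\circ$ yields
$$f_F(\hat x)-f_F(x^\circ)=\eta\|\hat x-x^\circ\|^2+\sum_{i\notin F}\beta_i.$$
On the other hand,
$$f_F(\hat x)-\sum_{i\in I_2}(1-\langle b_i,\hat x\rangle)_+^2+\sum_{i\in I_1}\hat r_i^2=f_{\widehat\Gamma}(\hat x)\le f_F(x^\circ).$$
Combining these two relations with (16), we obtain
$$\kappa w\|\Delta\|^2+\sum_{i\in I_1}\hat r_i^2\le\sum_{i\in I_2}\big(r_i^2+2r_i|\langle b_i,\hat x-x^\circ\rangle|\big).$$

Now $|\langle b_i,\hat x-x^\circ\rangle|\le Cu_i+d_i$. By (15), (13) and the Cauchy–Schwarz inequality, the right side is at most
$$Cj\zeta^2+C\zeta\sqrt{jw}\,\|\Delta\|.$$
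Absorbing the last term by the arithmetic–geometric mean inequality gives
$$w\|\Delta\|^2+\sum_{i\in I_1}\hat r_i^2\le Cj\zeta^2.$$
Together with (18), this yields $jC_4^2\le Cj$, where $C$ does not depend on $C_4$. For large $C_4$ we conclude that $j=0$, that is, $\widehat\Gamma=F$. ∎
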